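\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{A greedy proof of the existence of lexicographically safe
Nash equilibria in finite two-person games with tight game forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gurvich proved in 1975 that every finite two-person game with a tight
game form has a Nash equilibrium (NE) in pure strategies.
Gurvich and Naumova showed that, once ties are broken, either player can
be required to use a lexicographically safe (lexsafe) strategy.
They also showed that such a NE can be computed in polynomial time if
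the tight game form is given by an oracle that lists the outcomes and
solves all win-lose games on this form in polynomial time.
We derive all these results from one rule for marking outcomes, whose
analysis takes three sentences.
The rule itself supplies the equilibrium strategy of the second player.
Unlike the shortest earlier proof known to us, due to Le Roux, the
existence proof needs no order on sets of outcomes, no extremal set, and
no exchange argument.
Lexicographic safety is obtained as a consequence.
The rule coincides with Le Roux's algorithm; our contribution is the proof.
\end{abstract}

\begin{keyword}
Nash equilibrium \sep Nash-solvability \sep game form \sep tightness
\sep dual hypergraphs \sep greedy algorithm

AMS subjects: 91A05, 05C65
\end{keyword}
\end{frontmatter}

\section{Introduction}

We begin with an informal account of the results and their history,
postponing the definitions to Section~\ref{s-def}.

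A finite two-person {\em game form} is a table filled with outcomes.
Alice picks a row and Bob picks a column.
The table becomes a game when payoffs are attached to the outcomes.
The form is {\em Nash-solvable} if every such game has a Nash equilibrium
(NE) in pure strategies.
It is {\em tight} if every set of outcomes that meets all columns
contains all outcomes of some row.

Gurvich \cite{Gur75,Gur89} proved that these two properties are equivalent.
The zero-sum case goes back to Edmonds and Fulkerson \cite{EF70}.
Gurvich and Naumova \cite{GN23,GN22} strengthened the theorem.
If the form is tight and the preferences are strict, there is a simple NE
in minimal strategies in which Alice's strategy is
{\em lexicographically safe (lexsafe)} and thus does not depend on Bob's
preference.
They deduced this from a {\em lexicographical theorem} for dual
multi-hypergraphs.
They also computed such a NE in polynomial time, given an oracle that
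lists the outcomes and solves the win-lose games in polynomial time.
We reprove these statements as Theorems \ref{t1}--\ref{t4}, numbered as
in \cite{GN23}.

The earlier proofs closest to ours are of two kinds.
One maintains a partition of the outcomes into three sets subject to four
invariants; see \cite{BG03} and \cite[Section~3.3]{GK18}.
It gives a simple NE but makes no claim about lexsafe strategies.
The other orders the {\em sets} of outcomes lexicographically, takes the
best set that Alice can enforce, and finds Bob's strategy by an exchange
argument.
This is the method of \cite{GN23,GN22}.
Its shortest version known to us was given earlier by Le Roux
\cite[Lemma~12]{LR14}; see also \cite{LMS17}.

Our proof starts from the columns instead.
Go through the outcomes from Alice's worst to her best, and mark an
outcome if it is her best one in a column that has no mark yet.
In the end every column has a mark, so by tightness some row is entirely
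marked.
Take the marked outcome that Bob likes most and the column that caused
its mark.
This column has no other marked outcome, so it crosses the row at this
very outcome, and neither player can improve.

This is the whole existence proof.
The same marks show that the row is lexsafe, and each marking decision is
one win-lose game, which gives the algorithm.
The procedure is not new: it is the classical greedy construction of a
maximal independent set, and it asks the same questions as the algorithm
in \cite{LR14}.
We have not seen it used as a direct proof.
Section~\ref{ss-comp} says exactly which steps are saved.

\section{Basic definitions}
\label{s-def}

\subsection{Game forms}

Let $X$ and $Y$ be finite non-empty sets of strategies of Alice and Bob,
and let $\Omega$ be a finite set of outcomes.
A {\em game form} is a map $g : X \times Y \to \Omega$.
The {\em supports} of $x \in X$ and $y \in Y$ are
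$$g(x) = \{g(x,y') \mid y' \in Y\}, \qquad
  g(y) = \{g(x',y) \mid x' \in X\}.$$
A strategy is {\em minimal} if no strategy of the same player has a
strictly smaller support with respect to inclusion.
A {\em situation} $(x,y)$ is {\em simple} if $g(x,y)$ is the only common
element of $g(x)$ and $g(y)$.

\subsection{Payoffs, preferences, and Nash equilibria}

Alice and Bob maximize payoffs $u : \Omega \to \mathbb{R}$ and
$w : \Omega \to \mathbb{R}$, respectively.
A situation $(x,y)$ is a NE if its outcome maximizes $u$ on $g(y)$ and
$w$ on $g(x)$.
The game is {\em zero-sum} if $u + w = 0$.
It is a {\em $\pm 1$ game} (or win-lose game) if, moreover, $u = 1$ on a
set $\Omega_A$ and $u = -1$ on its complement $\Omega_B$.
In such a game $x$ is {\em winning} if $g(x) \subseteq \Omega_A$, and $y$
is {\em winning} if $g(y) \subseteq \Omega_B$.
The form $g$ is {\em Nash-}, {\em zero-sum-}, or {\em $\pm 1$-solvable}
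if all its games, all its zero-sum games, or all its $\pm 1$ games,
respectively, have a NE.

Breaking ties cannot create a NE.
So, as in \cite{GN23}, we break them arbitrarily and work with linear
orders $\succ_A$ and $\succ_B$ on $\Omega$, the {\em preferences} of the
players.

\subsection{Dual multi-hypergraphs and tight game forms}

A {\em multi-hypergraph} on $\Omega$ is a finite family of subsets,
called edges, with repetitions allowed.
An edge is {\em minimal} if no edge is its proper subset.
Multi-hypergraphs $\cA$ and $\cB$ are {\em dual} if
\begin{itemize}
\item[(D1)] every edge of $\cA$ meets every edge of $\cB$;
\item[(D2)] every subset of $\Omega$ that meets all edges of $\cB$
contains an edge of $\cA$.
\end{itemize}
Equivalently, for each partition $\Omega = \Omega_A \cup \Omega_B$,
either $\Omega_A$ contains an edge of $\cA$ or $\Omega_B$ contains an
edge of $\cB$, but not both.
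Thus duality is symmetric.

The supports $\cA(g) = \{g(x) \mid x \in X\}$ and
$\cB(g) = \{g(y) \mid y \in Y\}$ always satisfy (D1).
The form $g$ is {\em tight} if they satisfy (D2) as well.

\begin{remark}
In \cite{GN23} tightness is first defined by requiring that the sets
$\{g(\psi(y),y) \mid y \in Y\}$ and $\{g(x,\phi(x)) \mid x \in X\}$
intersect for all maps $\psi : Y \to X$ and $\phi : X \to Y$.
This fails exactly when, for some partition, $\Omega_A$ meets all columns
and $\Omega_B$ meets all rows, that is, exactly when (D2) fails.
\end{remark}

\section{Tightness and solvability}
\label{s-solv}

\begin{theorem}[\cite{Gur75,Gur89}]
\label{t1}
For a finite two-person game form $g$ the following are equivalent:
(i) $g$ is Nash-solvable; (ii) $g$ is zero-sum-solvable;
(iii) $g$ is $\pm 1$-solvable; (iv) $g$ is tight.
\end{theorem}

\subsection{Marking outcomes}

Let $\cB$ be a multi-hypergraph with non-empty edges on a finite linearly
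ordered set $\Omega$.
Start with no marks, visit the elements $\omega \in \Omega$ in increasing
order, and apply the following rule.
\begin{itemize}
\item[(M)] Mark $\omega$ if some edge of $\cB$ contains neither an
element marked earlier nor an element larger than $\omega$.
\end{itemize}
Any such edge is called a {\em witness} of $\omega$.
Let $T$ be the set of all marked elements.

\begin{lemma}
\label{l1}
The set $T$ meets every edge of $\cB$.
If $B$ is a witness of $\omega$, then $B \cap T = \{\omega\}$ and
$\omega$ is the largest element of $B$.
\end{lemma}

\begin{proof}
An edge that missed $T$ would have caused its own largest element to be
marked, which is absurd.
A witness of $\omega$ contains no marked element below $\omega$ and no
element at all above $\omega$.
Since it meets $T$, it contains $\omega$.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

(iv) $\Rightarrow$ (i).
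Apply (M) to $\cB(g)$ and the order $\succ_A$.
By Lemma~\ref{l1} and tightness, $g(x) \subseteq T$ for some $x \in X$.
Let $\omega^*$ be Bob's best outcome in $T$, and let $g(y)$ be a witness
of $\omega^*$.
Then
$$g(x,y) \in T \cap g(y) = \{\omega^*\}.$$
Bob cannot improve, because $g(x) \subseteq T$.
Alice cannot improve, because $\omega^*$ is her best outcome in $g(y)$.
So $(x,y)$ is a NE.

\smallskip
(i) $\Rightarrow$ (ii) $\Rightarrow$ (iii) holds by definition.

\smallskip
(iii) $\Rightarrow$ (iv).
Let $\Omega_A$ meet every edge of $\cB(g)$, and let $(x,y)$ be a NE of
the corresponding $\pm 1$ game.
Alice can reach $\Omega_A$ against $y$, so $g(x,y) \in \Omega_A$.
Bob cannot improve, so $g(x) \subseteq \Omega_A$.
\qed

\subsection{An example}

Consider the form $g_3$ of \cite{GN23}:
$$\begin{array}{c|ccc}
    & y_1 & y_2 & y_3 \\ \hline
x_1 & \omega_1 & \omega_1 & \omega_3 \\
x_2 & \omega_1 & \omega_2 & \omega_2 \\
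x_3 & \omega_3 & \omega_2 & \omega_3
\end{array}$$
It is tight, since any two outcomes form the support of a row and of a
column.
Let $\omega_1 \prec_A \omega_2 \prec_A \omega_3$.
Rule (M) skips $\omega_1$, marks $\omega_2$ with witness $g(y_2)$, and
marks $\omega_3$ with witness $g(y_1)$.
Row $x_3$ is entirely marked.
We obtain the NE $(x_3,y_2)$ if $\omega_2 \succ_B \omega_3$, and
$(x_3,y_1)$ otherwise.

\section{The lexicographical theorem}

Let $\Omega$ be linearly ordered by $\succ$.
For distinct sets $S, S' \subseteq \Omega$ write $S \succ_\ell S'$ if the
least element of their symmetric difference lies in $S'$.
An edge $A \in \cA$ is {\em lexmax} if $A \succ_\ell A'$ for every edge
$A' \in \cA$ that differs from $A$ as a set.
Clearly, at most one set has this property.

\begin{theorem}[\cite{GN23,GN22}]
\label{t2}
Let $\cA \neq \emptyset$ and $\cB$ be dual multi-hypergraphs on a finite
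linearly ordered set $\Omega$.
Then $\cA$ has a lexmax edge, namely the set $T$ obtained by applying (M)
to $\cB$, and this edge is minimal.
For each $\omega \in T$ there is a minimal edge $B_\omega \in \cB$ such
that $B_\omega \cap T = \{\omega\}$ and $\omega$ is the largest element
of $B_\omega$.
\end{theorem}

\begin{proof}
By (D1) the edges of $\cB$ are non-empty, so Lemma~\ref{l1} applies.
An edge contained in a witness is again a witness.
Hence each $\omega \in T$ has a minimal witness $B_\omega$, which proves
the last claim.
By (D2), $T$ contains an edge of $\cA$.
Any such edge meets each $B_\omega$, necessarily at $\omega$, and so
equals $T$.
Thus $T$ is a minimal edge of $\cA$.

Let $A' \in \cA$ and $\omega \in T \setminus A'$.
Then $A'$ meets $B_\omega$ at an element other than $\omega$.
This element is smaller than $\omega$ and lies in $A' \setminus T$.
So, if $A' \neq T$, the least element of their symmetric difference lies
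in $A'$, that is, $T \succ_\ell A'$.
\end{proof}

\section{Lexsafe Nash equilibria}

Let $g$ be tight.
A strategy $x$ is {\em lexsafe} if $g(x)$ is a lexmax edge of $\cA(g)$
with respect to $\succ_A$.
Denote the set of these strategies by $X^L$; it does not depend on
$\succ_B$.
With $T$ and $\omega^*$ as in the proof of Theorem~\ref{t1}, put
$$Y^M = \{y \in Y \mid g(y) \cap T = \{\omega^*\}
\text{ and $\omega^*$ is Alice's best outcome in } g(y)\}.$$

\begin{theorem}[\cite{GN23}]
\label{t3}
Let $(g;\succ_A,\succ_B)$ be a finite two-person game with a tight game
form.
Its simple NE in which Alice's strategy is lexsafe form the non-empty box
NE-A $= X^L \times Y^M$, and all of them have the outcome $\omega^*$.
Every strategy of $X^L$ and at least one strategy of $Y^M$ are minimal.
Exchanging the players gives a box NE-B with the same properties.
\end{theorem}

\begin{proof}
By Theorem~\ref{t2}, $X^L = \{x \mid g(x) = T\}$ is non-empty and consists
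of minimal strategies, and $Y^M$ contains a minimal strategy.
For $x \in X^L$, the situation $(x,y)$ is simple with outcome $\omega$ if
and only if $g(y) \cap T = \{\omega\}$.
It is then a NE if and only if $\omega$ is Bob's best outcome in $T$ and
Alice's best in $g(y)$.
Together these conditions say that $\omega = \omega^*$ and $y \in Y^M$.
The claim for Bob follows from the symmetry of duality.
\end{proof}

\begin{remark}
There is a converse: if $x$ belongs to a simple NE for every preference
of Bob, then $x$ is lexsafe.
Indeed, let Bob rank a given $\omega \in g(x)$ first.
We get a column that meets $g(x)$ only at $\omega$ and in which $\omega$
is Alice's best outcome.
The second paragraph of the proof of Theorem~\ref{t2} now applies to
$g(x)$ in place of $T$.
\end{remark}

\section{Computing lexsafe equilibria in polynomial time}

\subsection{Oracles}

Following \cite{GN23}, let $g$ be given by an oracle $\cO$ of size
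$|\cO|$ such that
\begin{itemize}
\item[(I)] $\cO$ lists the outcomes, so that $p = |\Omega| \leq |\cO|$;
\item[(II)] $g$ is tight;
\item[(III)] each $\pm 1$ game on $g$ can be {\em solved}, that is, the
winner and a winning strategy can be found, in time polynomial in $|\cO|$.
\end{itemize}
The sets $X$ and $Y$ may be exponentially large.
Examples of such oracles are given in \cite[Section~8]{GN23}.

\begin{theorem}[\cite{GN23}; cf.\ \cite{LR14}]
\label{t4}
Under (I)--(III), for any preferences $\succ_A$ and $\succ_B$, a NE from
NE-A and a NE from NE-B can be computed in time polynomial in $|\cO|$.
Each of them requires solving at most $p+1$ win-lose games, and at most
$p$ more suffice to make both strategies minimal.
\end{theorem}

\begin{proof}
By symmetry, we consider only NE-A.
Rule (M) at $\omega$ asks whether Bob wins the $\pm 1$ game in which
$\Omega_B$ is
$$S_\omega = \{\omega' \mid \omega' \preceq_A \omega
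\text{ and $\omega'$ was not marked earlier}\}.$$
The support of any winning strategy of Bob is a witness.
Hence $p$ games give $T$ and, by Lemma~\ref{l1}, a strategy $y \in Y^M$.
One more game, with $\Omega_A = T$, gives $x$ with $g(x) \subseteq T$.
By Theorem~\ref{t2}, $g(x) = T$, so $x$ is lexsafe and minimal.

To make $y$ minimal, start with $S = S_{\omega^*}$ and try each of its
elements once.
Delete it if Bob still wins with the reduced set as $\Omega_B$, and in
this case replace $y$ by the new winning strategy.
At the end $g(y) \subseteq S$, and no proper subset of $S$ contains an
edge of $\cB(g)$.
So $g(y) = S$ is minimal, and it is still a witness of $\omega^*$.
\end{proof}

\begin{remark}
For the dual multi-hypergraphs of Theorem~\ref{t2}, the same procedure
finds $T$ and any prescribed $B_\omega$ (as the final set $S$) with at
most $2p$ questions ``does this set contain an edge of $\cB$?''.
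By duality, one may ask instead whether the complement contains an edge
of $\cA$.
This covers the containment oracles of \cite[Section~5]{GN23}.
\end{remark}

\subsection{Relation to earlier proofs}
\label{ss-comp}

The set $\Omega \setminus T$ is what the standard greedy algorithm returns
when it builds a maximal set containing no edge of $\cB$; see, for
example, \cite{KUW88}.
The $\pm 1$ games defined by the sets $S_\omega$ are those of the
algorithm that follows Lemma~12 in \cite{LR14}, and the resulting
equilibria are those of \cite{LR14,GN23}.

Le Roux's proof has four steps.
\begin{enumerate}
\item Lift Alice's preference to an order on $2^\Omega$.
\item Choose the greatest set that Alice can enforce.
\item Replace Bob's best element of this set by all outcomes that Alice
prefers to it, check that the new set is greater, and obtain Bob's
strategy from the fact that Alice cannot enforce the new set.
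\item For the algorithm, construct the set of step~2 element by element.
\end{enumerate}
The proof in \cite{GN23} has the same plan, with step~3 carried out by
contradiction and a case distinction.

Each of these steps is already short, but the first three can be dropped.
Bob's strategies appear as the reasons for the decisions in step~4, and
Lemma~\ref{l1} verifies them directly.
The relation $\succ_\ell$ enters only in the statement that $T$ is lexmax,
and even there its transitivity is not used.

\end{document}
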